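\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\instab}{\operatorname{Instab}}
\newcommand{\initalg}{\textsc{Pruned MinDiam}}

\begin{document}

\title{How much separation keeps the centers of the $k$-means algorithm in their clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Meil\u{a} and von Luxburg conjectured that if the $k$-means algorithm starts with at least one center in each of several well separated clusters, then the centers stay in their clusters. We prove this for spherical Gaussian mixtures with any number of components, any number of centers and in any dimension, and we determine the order of the separation it requires. With up to $m$ centers per cluster, the order is $\sqrt{\log m}$ on the line but $\sqrt m$ in every fixed dimension $d\ge2$. We also extend their initialization theorem to $\R^d$, without a bound on the largest separation, and show that stability under $k$-means++ initialization identifies the number of components.
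\end{abstract}

\section{Introduction}

A common way to choose the number of clusters is to run a clustering algorithm several times and to prefer a number for which the runs agree. For an exact minimizer of the $k$-means cost, this method detects symmetries of the distribution rather than its clusters \citep{BLP06}. \citet{BML09} proposed that it works in practice because of the local optima of the actual $k$-means algorithm; see also \citet{Lux10}. Suppose that there are $K$ well separated clusters and $K'\ge K$ initial centers, at least one in each cluster. They conjectured that the algorithm preserves the \emph{configuration}, that is, the number of centers in each cluster. For $K'=K$ there is one configuration and the runs should agree. For $K'>K$ there are several and the runs should differ.

Their results concern Gaussian mixtures on the line. They establish the conjecture for $K=2$ and $K'\in\{2,3\}$, for particular weights and separations, by checking inequalities numerically. Their main theorem states that an initialization called \initalg{} puts a center near every mean. It needs $K'\le 1/w_{\min}$ and five assumptions, one of which limits the largest gap between consecutive means. It does not say what the iterations then do with these centers.

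In this paper we treat all $K$, all $K'\ge K$ and all dimensions $d$. Let the components have identity covariance and weights at least $w$, and let each receive between $1$ and $m$ initial centers within distance $a$ of its mean. We show (Theorem~\ref{thm:main}) that the configuration is preserved forever if the separation of the means is at least an absolute constant times
\[
a+\sqrt{\log(1/w)}+
\begin{cases}\sqrt{\log (em)}&\text{if } d=1,\\ \sqrt{m\min\{d,m\}}&\text{if } d\ge2.\end{cases}
\]
This is optimal up to a constant factor for every fixed $d$, and also for every fixed $m$ uniformly in $d$ (Theorem~\ref{thm:sharp}). The difference between the line and the plane is thus real. In the plane, a short chain of centers can travel into the tail of a Gaussian while losing only two members per step, and reach distance of order $\sqrt m$. By comparison, in fixed dimension the optimal $m$ centers for a Gaussian lie within distance of order $\sqrt{\log m}$ of its mean \citep{PS12}.

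We deduce quantitative stability for $K'=K$ and instability for $K'>K$. We then prove the theorem on \initalg{} in $\R^d$ under a single lower bound on the separation (Theorem~\ref{thm:init}). Finally, the instability result of \citet{BML09} assumes that the initialization produces different configurations. We verify this for $k$-means++, which gives a complete model selection statement (Corollary~\ref{cor:pp}).

Much has been proved about the actual algorithm since 2009. For $K'=K$, \citet{KK10} and \citet{LZ16} give strong finite sample guarantees from a good start, and we claim no novelty for stability in that case. For clusters supported on well separated balls, it is known that centers stay in their clusters or groups of clusters \citep{KK17,HQCZ22}; \citet{JZBWJ16} use a related argument for EM on the line. \citet{QZC20} describe the local minima of the $k$-means cost, including those with several centers in one Gaussian, but not which minimum is reached. \citet{ZXFD25} and \citet{ZZXFD26} study surplus centers for gradient EM. We know of no earlier result on the $k$-means trajectory with an arbitrary number of centers in each Gaussian. The difficulty is that a cell can have arbitrarily small mass, so that even a faint tail of another component might move its center a long way.

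\section{Notation and assumptions}

The distribution is $P=\sum_{k=1}^Kw_kP_k$ on $\R^d$, with density $f$, where $K\ge2$ and
\[
P_k=N(\mu_k,I_d),\qquad w_k\ge w,\qquad |\mu_k-\mu_l|\ge\Delta\quad(k\ne l).
\]
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function on $\R$. As in \citet{BML09}, the algorithm works with $P$ itself. Given distinct centers $c=(c_1,\dots,c_{K'})$, let $\Ccal_j(c)$ be the closed Voronoi cell of $c_j$. One step replaces each center by the centroid of its cell:
\[
c_j^{<t+1>}=\frac{1}{P(\Ccal_j(c^{<t>}))}\int_{\Ccal_j(c^{<t>})}x\,f(x)\,dx .
\]
A centroid lies in the interior of its cell, so the centers remain distinct.

\begin{definition}
The initial centers are \emph{$(a,m)$-admissible} if they are assigned to the components in such a way that each center is within distance $a$ of the mean of its component, and component $k$ has $m_k\in\{1,\dots,m\}$ centers. The vector $(m_1,\dots,m_K)$ is the \emph{configuration}. The assignment is kept fixed during the run. A center \emph{crosses} if at some time it is strictly closer to another mean than to its own.
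\end{definition}

For two independently initialized runs $c,\tilde c$ with $K'$ centers, the instability at time $t$ is the expected minimal matching distance
\[
\instab_t(K')=\E\min_\pi\sum_jP\bigl(\Ccal_j(c^{<t>})\setminus\Ccal_{\pi(j)}(\tilde c^{<t>})\bigr),
\]
where $\pi$ ranges over permutations. We never need the iterates to converge.

We use two facts about the standard Gaussian conditioned on a set $U$ of mass $p>0$. Let $\nu$ be this law and $\hat c$ its mean. Jensen's inequality gives $pe^{\ip v{\hat c}}\le e^{|v|^2/2}$ for all $v$, and hence
\begin{equation}\label{eq:entropy}
|\hat c|\le\sqrt{2\log(1/p)} .
\end{equation}
If $U$ is convex, every exponential tilt of $\nu$ has covariance at most $I_d$ \citep{BL76}. These covariances are the Hessians of the logarithm of the Laplace transform, so
\begin{equation}\label{eq:BL}
\E_\nu\, e^{\ip v{X-\hat c}}\le e^{|v|^2/2}\qquad(v\in\R^d).
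\end{equation}

\section{Stable regions for any number of centers}\label{sec:upper}

\begin{theorem}[Centers stay in their clusters]\label{thm:main}
Let
\[
B=2\sqrt{a^2+12\log(em)}\quad\text{if }d=1,\qquad B=\sqrt{a^2+8m\min\{d,m\}}\quad\text{if }d\ge2,
\]
and assume that
\begin{equation}\label{eq:sep}
\Delta\ge40B+4\sqrt{\log(1/w)} .
\end{equation}
From any $(a,m)$-admissible start, every center stays within distance $B$ of its own mean at all times. In particular, no center crosses.
\end{theorem}

The proof has two parts. We first show that the centers of one component move almost as if the other components were absent. We then construct a region that a step for a single Gaussian maps into itself with enough room to absorb the error. Throughout this section we assume \eqref{eq:sep}. Since $B^2\ge8\log(em)$,
\begin{equation}\label{eq:eps}
\eps:=\frac{4m}{w}e^{-\Delta^2/14}\le4me^{-114B^2}\le\frac{(em)^{-100}}{B}.
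\end{equation}

\subsection{The components decouple}

The \emph{local cell} of a center of component $k$ is its Voronoi cell among the centers of that component only. Its \emph{local centroid} is the centroid of the local cell under $P_k$. The next estimate holds however small the cell is.

\begin{proposition}[Decoupling]\label{prop:dec}
Suppose that every center is within distance $B$ of its mean. Let $c$ be a center of component $k$ with cell $V$, local cell $U$ and local centroid $\hat c$, and suppose $|\hat c-\mu_k|\le B$. Then the updated center is within distance $2\eps$ of $\hat c$, and $P_k(U\setminus V)\le\eps P_k(U)$.
\end{proposition}

\begin{proof}
Take $\mu_k=0$, let $\nu=P_k(\cdot\mid U)$, and put $h=\mathbf 1_V\,dP/(w_k\,dP_k)$. For a center $c'$ of another component define
\[
\ell_{c'}(x)=\tfrac14\bigl(|x-c|^2-|x-c'|^2\bigr)=\tfrac12\ip{c'-c}x-\tfrac14\bigl(|c'|^2-|c|^2\bigr).
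\]
On $V$ all these functions are nonpositive, and at each point of $U\setminus V$ one of them is positive. Choose a center $c'_l$ of each component $l\ne k$. On $U$ we have
\[
|h(x)-1|\le\sum_{c'}e^{\ell_{c'}(x)}+\sum_{l\ne k}\frac{w_l}{w_k}\,e^{\ip{\mu_l}x-|\mu_l|^2/2-\ell_{c'_l}(x)} .
\]
The coefficients sum to at most $K'+1/w\le2m/w$. Each exponential that belongs to component $l$ has the form $e^{\ip vx-\beta}$, where, with $D=|\mu_l|\ge40B$,
\[
|v|\le D/2+B,\qquad\beta\ge D^2/4-DB/2-B^2/4 .
\]
For a unit vector $u$, inequality \eqref{eq:BL} and $B\ge1$ give
\begin{align*}
\log\E_\nu\, e^{\ip vX-\beta+\ip u{X-\hat c}}&\le|v|B+\tfrac12(|v|+B)^2-\beta\\
&\le-\tfrac18D^2+2DB+\tfrac{13}4B^2\le-\tfrac1{14}D^2 .
\end{align*}
As $1+|s|\le e^s+e^{-s}$, it follows that $\E_\nu\bigl[|h-1|(1+|\ip u{X-\hat c}|)\bigr]\le\eps$. The updated center is $\hat c+\E_\nu[(h-1)(X-\hat c)]/\E_\nu h$, so it is within $\eps/(1-\eps)\le2\eps$ of $\hat c$. Since $h=0$ on $U\setminus V$, we also get $\nu(U\setminus V)\le\eps$.
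\end{proof}

\subsection{A stable region in $\R^d$}

We bound each of the ordered distances to the mean separately. Put $d_0=\min\{d,m\}$ and $b_j=\sqrt{a^2+8d_0j}$ for $0\le j\le m$.

\begin{proposition}[Ordered distances]\label{prop:rank}
Let a component with mean $0$ have $n\le m$ centers, numbered so that $|c_1|\le\dots\le|c_n|$. If $|c_j|\le b_j$ for all $j$, then the local centroids satisfy $|\hat c_j|\le b_j-1/b_m$ for all $j$.
\end{proposition}

\begin{proof}
Write $r_j=|c_j|$. The local cell $U_1$ contains $p_1=0$. For $j\ge2$ let $p_j$ be the point of norm $(r_{j-1}+r_j)/2$ on the segment $[0,c_j]$. Its distance to $c_j$ is $(r_j-r_{j-1})/2$. Its distance to any other center is at least as large, because no center has norm strictly between $r_{j-1}$ and $r_j$. Thus $p_j\in U_j$ and $|p_j|\le s_j:=(b_{j-1}+b_j)/2$ for all $j$.

The local cells are cylinders over the linear span of the centers, which contains all $p_j$. We may therefore work in this span, whose dimension is at most $d_0$. The field $(x-p_j)e^{-|x|^2/2}$ has nonnegative outward flux through the boundary of the convex set $U_j$. By the divergence theorem,
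\[
d_0\ge\E\bigl[\ip X{X-p_j}\mid X\in U_j\bigr]\ge|\hat c_j|^2-s_j|\hat c_j| .
\]
Hence $|\hat c_j|\le s_j+d_0/s_j$. Since $b_j-s_j=2d_0/s_j$, this bound equals $b_j-d_0/s_j\le b_j-1/b_m$.
\end{proof}

\subsection{A stable region on the line}

On the line we use the classical fact that the centroid of an interval increases with each endpoint. Let $\psi(s)=1-s/(e^s-1)$ be the mean of a standard exponential variable conditioned on $[0,s]$. Comparing power series gives $e^s-1\ge s+s^2/2$ and $(6-2s)(e^s-1)\le6s+s^2$, that is,
\begin{equation}\label{eq:psi}
\frac s{2+s}\le\psi(s)\le\frac{3s}{6+s}.
\end{equation}
Put $A=B/2$, $\beta_{m+1}=A$ and $\beta_j=\beta_{j+1}+12/(Aj)$ for $1\le j\le m$. Then $a\le\beta_j\le A+12\log(em)/A\le B$.

\begin{proposition}[Ordered positions]\label{prop:line}
Let $d=1$, and let a component with mean $0$ have centers $c_1>\dots>c_n$, $n\le m$. If $c_j\le\beta_j$ for all $j$, then $\hat c_j\le\beta_j-1/(Bm^2)$ for all $j$.
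\end{proposition}

\begin{proof}
The left endpoint of $U_j$ is at most $u=\beta_j-6/(Aj)\ge A$. The right endpoint is at most $u+12/(A(j-1))$, read as $\infty$ for $j=1$. The function $\varphi(x)e^{Ax}$ decreases on $[A,\infty)$, so replacing $\varphi$ by $e^{-Ax}$ on such an interval increases its centroid. By \eqref{eq:psi},
\[
\hat c_j\le u+\frac1A\psi\Bigl(\frac{12}{j-1}\Bigr)\le u+\frac6{A(j+1)}=\beta_j-\frac6{Aj(j+1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $d\ge2$. We claim that at all times, in every component, the $j$-th smallest distance of a center to the mean is at most $b_j$. This holds at time $0$. Suppose that it holds at time $t$. By Propositions~\ref{prop:rank} and~\ref{prop:dec} and by \eqref{eq:eps}, the center of rank $i$ moves to distance at most $b_i-1/B+2\eps\le b_i$. So at least $j$ of the new centers are within distance $b_j$, which proves the claim. For $d=1$ the induction is the same, with the bounds of Proposition~\ref{prop:line} and their mirror images.
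\end{proof}

The proof shows that Proposition~\ref{prop:dec} applies to all centers at all times. Summing its last inequality, we find that
\begin{equation}\label{eq:own}
\text{the cells of the centers of component $k$ have total $P_k$-mass at least $1-\eps$.}
\end{equation}

\subsection{Stability for $K'=K$ and instability for $K'>K$}

To obtain instability we have to exclude that a surplus center stays in its cluster but attracts almost no mass. Let $\eta=e^{-12}m^{-6}$, so that $\eps\le\eta$.

\begin{proposition}[Surplus centers split their cluster]\label{prop:split}
If the start is $(a,m)$-admissible and $m_k\ge2$, then for all large $t$ every cell has $P_k$-mass at most $1-2\eta$.
\end{proposition}

\begin{proof}
Take $\mu_k=0$. By \eqref{eq:own} it is enough to consider the local cells of component $k$. Let $1-e^{-y_t}$ be the largest of their masses at time $t$. This mass is at least $1/m$, and the second largest is at least $e^{-y_t}/m$. Let $s$ be the average norm of the two innermost centers at time $t+1$. By \eqref{eq:entropy}, Proposition~\ref{prop:dec} and concavity of the square root,
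\[
s\le\sqrt{2\log m+y_t}+0.1 .
\]
The bisector of these two centers passes within distance $s$ of $0$, so the local cell of the innermost one has mass at most $\Phi(s)$. Each other local cell has mass at most $1/2$, since it is convex and $0$ is not in its interior. Thus $e^{-y_{t+1}}\ge\Phi(-s)\ge\varphi(s+1)$. Using $(x+1.1)^2/2\le\frac34x^2+1.815$ we obtain
\[
y_{t+1}\le\tfrac34y_t+\tfrac32\log m+2.82 .
\]
Therefore $\limsup y_t\le6\log m+11.28<\log(1/(2\eta))$.
\end{proof}

\begin{corollary}[Stability and instability]\label{cor:stab}
Assume \eqref{eq:sep} and consider any random initialization.
\begin{enumerate}
\item If $K'=K$ and the start is $(a,m)$-admissible with probability at least $1-\delta$, then $\instab_t(K)\le2\delta+2\eps$ for all $t$.
\item If $K'>K$, let $p_k$ and $q_k$ be the probabilities of an $(a,m)$-admissible start with $m_k=1$ and with $m_k\ge2$, respectively. Then
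\[
\liminf_{t\to\infty}\instab_t(K')\ge2\eta\sum_kw_kp_kq_k .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The first part follows from \eqref{eq:own}. For the second, take two admissible runs with $m_k=1$ in one and $m_k\ge2$ in the other. The first has a cell of $P_k$-mass at least $1-\eps$. For large $t$, whichever cell it is matched with has $P_k$-mass at most $1-2\eta$. So under every matching the runs disagree on a set of $P_k$-mass at least $\eta$. Sum over $k$ and apply Fatou's lemma.
\end{proof}

\section{The separation that is needed}

Let $\Delta^*_d(a,m,w)$ be the infimum of those $\Delta$ for which no center ever crosses, for every mixture in $\R^d$ with weights at least $w$ and separation at least $\Delta$ and for every $(a,m)$-admissible start.

\begin{theorem}[The critical separation]\label{thm:sharp}
There are absolute constants $C_1,C_2>0$ such that for all $a\ge2$, $m\ge1$ and $0<w\le1/2$, with $S=a+\sqrt{\log(1/w)}$,
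\begin{align*}
C_1\bigl(S+\sqrt{\log m}\bigr)&\le\Delta_1^*(a,m,w)\le C_2\bigl(S+\sqrt{\log m}\bigr),\\
C_1\bigl(S+\sqrt m\bigr)&\le\Delta_d^*(a,m,w)\le C_2\bigl(S+\sqrt{m\min\{d,m\}}\bigr)\qquad(d\ge2).
\end{align*}
\end{theorem}

The upper bounds are Theorem~\ref{thm:main}. For the lower bounds we treat each term separately. Clearly $\Delta_d^*\ge2a\ge4$, so only small $w$ and large $m$ matter. An example remains an example in any higher dimension, where its cells become cylinders. All our examples have two components.

\subsection{Two examples on the line}

Let the means be $0$ and $\Delta$. First give them weights $1-w$ and $w=e^{-\Delta^2}$, with $\Delta$ large, and start with one center at each mean. For $0\le b\le\Delta/2$ the centroid of $[b,\infty)$ is at most $b+1$. Indeed, the first component has mean excess at most $\sqrt{2/\pi}$, and the second adds at most $2w(\Delta+1)/\Phi(-\Delta/2)=o(1)$. After one step the centers lie in $[-1,1]$ and $[\Delta/2,\Delta/2+1]$. After two steps the right center is at most $\Delta/4+2$ and has crossed. Hence $\Delta_d^*\ge\sqrt{\log(1/w)}$ for small $w$.

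\begin{proposition}[Too many centers on the line]
Take equal weights, $m$ distinct centers in $[-2,2]$ and one center at $\Delta\ge4$. If no center ever crosses, then $\Delta\ge C_3\sqrt{\log m}$ for an absolute constant $C_3>0$.
\end{proposition}

\begin{proof}
Number the centers from the left. Since $f/\varphi$ is increasing, centroids under $f$ lie to the right of centroids under $\varphi$. The mirror image of Proposition~\ref{prop:line}, applied to all $m+1$ centers with $a=2$, therefore keeps them above $-B$, where $B=O(\sqrt{\log(em)})$. Put
\[
x_j=\liminf_tc_j^{<t>}\quad(j\le m),\qquad x_{m+1}=\min\{\liminf_tc_{m+1}^{<t>},\,x_m+1\}.
\]
Then $x_m\le\Delta/2$. Let $\theta=\Delta/2+2$ and $u_j=\theta(x_{j+1}-x_j)\ge0$. The function $f(x)e^{\theta x}$ increases on $(-\infty,\theta]$. So the centroid of an interval of length $\ell$ in this range exceeds its left endpoint by at least $\psi(\theta\ell)/\theta$. Centroids are continuous and monotone in the endpoints, and taking lower limits in the update gives
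\[
u_{j-1}/2\ge\psi\bigl((u_{j-1}+u_j)/2\bigr)\qquad(2\le j\le m).
\]
By \eqref{eq:psi}, $u_{j-1}(2+u_{j-1}+u_j)\ge2u_j$, and hence $u_{j-1}\ge u_j/(1+u_j)$. Moreover $u_m\ge1$: either $u_m=\theta$, or the update of the last center, with its cell shortened to length one, gives $u_m/2\ge\psi(\theta)\ge1/2$. By induction $u_{m+1-i}\ge1/i$. Summing, we get $(\Delta/2+2)(\Delta/2+1+B)\ge\log m$, which implies the claim.
\end{proof}

\subsection{The plane: no cell is faster than a thin wedge}

The next proposition gives $\Delta^*_d\ge\sqrt{2(m-1)}$ for $d\ge2$ and large $m$, and so completes the proof of Theorem~\ref{thm:sharp}.

\begin{proposition}[Crossing in the plane]\label{prop:plane}
Consider two components of equal weight with means $0$ and $\mu=(\Delta,0)$ in $\R^2$. For all large $\Delta$ there is a start, with one center at $\mu$ and at most $\Delta^2/2+1$ centers within distance $2$ of $0$, from which a center crosses.
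\end{proposition}

The idea is to place the centers on a very short and strongly curved arc. The cells of the inner centers are thin wedges that open towards $\mu$, so these centers advance, and we can arrange that they form such an arc again. The two end centers are left behind. We first show that the centers left behind never obstruct the arc, treating the arc as a point. In Section~\ref{sec:real} we then construct the arc.

Up to a constant factor, $f(x)=\varphi(|x|)+\varphi(|x-\mu|)$. Put $f_0(s)=f(s,0)$. For $r\ge0$ let
\[
M_j(r)=\int_0^\infty s^j\varphi(r+s)\,ds,\qquad g(r)=r+\frac{M_2(r)}{M_1(r)} .
\]
For a single Gaussian, $g(r)$ is the centroid of an infinitely thin radial wedge with apex at distance $r$.

\begin{proposition}[Speed of a wedge]\label{prop:g}
The function $g(r)^2-r^2$ is strictly increasing and equals $\pi/2$ at $0$. Also $0<g'\le1$.
\end{proposition}

\begin{proof}
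Let $h=g-r$ and $v$ be the mean and variance of the density proportional to $s\varphi(r+s)$ on $s>0$. Then $h'=-v$, and integration by parts gives $hg=2-v$. The function $M_3$ is log-concave, as a convolution of log-concave functions. Since $M_3'=-3M_2$ and $M_3''=6M_1$, this means $2M_1M_3\le3M_2^2$, that is, $h^2\ge2v$. Hence
\[
\tfrac12(g^2-r^2)'=h-gv=\frac{h^2-(2-v)v}{h}>0 .
\]
The remaining claims follow from this, $g'=1-v$ and $g(0)=\sqrt{\pi/2}$.
\end{proof}

Now let
\begin{equation}\label{eq:Rz}
1\le R\le\Delta/2,\qquad z=(\zeta,0),\qquad|\zeta-\Delta|\le\Delta^{-2}.
\end{equation}
A center at $z$ cuts off the wedges of an arc at $(R,0)$ at the abscissa $b=(R+\zeta)/2$. Under the mixture, the wedge with apex at $\alpha<b$ has its centroid at
\[
G(\alpha)=\frac{\int_\alpha^bs(s-\alpha)f_0(s)\,ds}{\int_\alpha^b(s-\alpha)f_0(s)\,ds}.
\]
The derivative $G'(\alpha)$ is a positive multiple of the difference between $G(\alpha)$ and the mean of $f_0$ on $[\alpha,b]$, so $G'>0$. Put $R^+=G(R)$. Below, asymptotic notation refers to $\Delta\to\infty$ and is uniform in $R$, $z$ and all sets and rays considered.

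\begin{proposition}[The wedge keeps its lead]\label{prop:lead}
Fix $\kappa\in(0,1)$, let $\Delta$ be large, and suppose $R^+\le\Delta/2$. Then $R^+>g(R)$ and $b-R^+\ge\Delta/9$. Let $r\ge0$ satisfy $\kappa\le R^2-r^2\le1$. Let $V$ be a closed convex set with nonempty interior that contains a point of norm at most $r$ and on which $|x-z|\ge|x|-R$. Then its centroid $v$ satisfies
\[
(R^+)^2-|v|^2>R^2-r^2 .
\]
\end{proposition}

\begin{proof}
Put $b_0=(\Delta+R)/2$ and $\sigma_0=(\Delta-R)/2\ge\Delta/4$. The definition of $R^+$ can be written as
\begin{align*}
M_1(R)(R^+-g(R))={}&\int_R^b(s-R^+)(s-R)\varphi(\Delta-s)\,ds\\
&-\int_b^\infty(s-R^+)(s-R)\varphi(s)\,ds .
\end{align*}
By the Gaussian tail asymptotics, the first integral is $(b_0-R^++o(\Delta))\varphi(\sigma_0)$. The second is $O(\Delta)\varphi(b_0)=O(\Delta e^{-R\Delta/2})\varphi(\sigma_0)$. We have $b_0-R^+\ge\Delta/8$. For $R\ge\Delta/4$ this follows from $R^+\le\Delta/2$. For $R<\Delta/4$, the display and $M_1(R)\ge\varphi(R+1)/2$ give $R^+=g(R)+o(1)\le R+2$. Therefore
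\begin{equation}\label{eq:pull}
M_1(R)(R^+-g(R))=(1+o(1))(b_0-R^+)\varphi(\sigma_0)>0,
\end{equation}
and the first two claims are proved.

Let $\gamma=R^+-g(R)+g(r)$. Then $\gamma>g(r)>r$ and $0<R^+-\gamma\le1$. By Proposition~\ref{prop:g},
\[
(R^+)^2-\gamma^2=(g(R)-g(r))(R^++\gamma)\ge g(R)^2-g(r)^2>R^2-r^2 .
\]
It is thus enough to prove $\int_V(|x|-\gamma)f(x)\,dx\le0$.

\emph{Reduction to rays.} Use polar coordinates about a point of $V$ of norm at most $r$, and fix a ray. We discard its part in the disc $|x|\le r$, where the integrand is negative, and parametrize the rest by $\rho=|x|$. The distance $s(\rho)$ along the ray is concave and increasing on $[r,\infty)$, with $s(r)\ge0$. So the polar weight is $s\,ds=\omega(\rho)(\rho-r)\,d\rho$, where $\omega=s'\cdot s/(\rho-r)$ is nonincreasing. In particular $(\rho-\gamma)\omega(\rho)\le(\rho-\gamma)\omega(\gamma)$. A ray that leaves $V$ before $\rho=\gamma$ makes no positive contribution. Any other ray contributes at most
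\[
\omega(\gamma)\bigl[J-M_1(r)(\gamma-g(r))\bigr],\qquad J=\int(\rho-\gamma)(\rho-r)\varphi(\sigma)\,d\rho ,
\]
where $\sigma=|x-\mu|$ and the integral runs over the points of the ray in $V$ with $\rho\ge\gamma$.

\emph{The bound on $J$.} On $V$ we have $\sigma\ge\Delta-\rho$ and $\sigma\ge\rho-R-\Delta^{-2}$, hence
\[
\sigma\ge\sigma_0+|\rho-b_0|-\Delta^{-2}.
\]
Points with $\sigma\ge\sigma_0+1$ satisfy $\sigma-\sigma_0\ge(1+|\rho-b_0|)/3$ and contribute $o(\varphi(\sigma_0))$ to $J$. The other points have $|\rho-b_0|\le2$ and $|\sigma-\sigma_0|\le1$. Their abscissa is $(\Delta^2+\rho^2-\sigma^2)/(2\Delta)=b_0+O(1)$, so they lie in a disc of radius $O(\sqrt\Delta)$ about $(b_0,0)$. In this disc the gradients of $\rho$ and $-\sigma$ are both $(1,0)+o(1)$. If a ray from a point of norm at most $R$ meets the disc, its unit direction has first coordinate at least $1/6$. Thus $d\sigma/d\rho=-1+o(1)$ along the ray in the disc, and
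\begin{align*}
J&\le(1+o(1))(b_0-R^+)\,\sigma_0\int_{\sigma_0-\Delta^{-2}}^\infty\varphi(\sigma)\,d\sigma+o(\varphi(\sigma_0))\\
&=(1+o(1))M_1(R)(R^+-g(R))
\end{align*}
by \eqref{eq:pull}. Finally, $\gamma-g(r)=R^+-g(R)$, and $M_1(r)\ge e^{\kappa/2}M_1(R)$ because $M_1(r)e^{r^2/2}$ is decreasing. So for large $\Delta$ no ray makes a positive contribution.
\end{proof}

\subsection{The plane: the trajectory with the arc reduced to a point}

A \emph{state} is a triple $(R,Q,z)$ with $R,z$ as in \eqref{eq:Rz} and a finite set $Q\subset\R^2$, symmetric about the horizontal axis, such that, with $p=(R,0)$,
\begin{equation}\label{eq:state}
|q|^2\le R^2-\kappa\quad\text{and}\quad|q-p|\ge2\kappa/R\qquad(q\in Q).
\end{equation}
Form the Voronoi cells of $\{p,z\}\cup Q$. Let $W$ be the cell of $p$, and let $W_+$, $W_-$ be its upper and lower halves. Let $Q'$ consist of the centroids of $W_+$, of $W_-$ and of the cells of $Q$. Let $z'$ be the centroid of the cell of $z$.

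\begin{proposition}[One reduced step]\label{prop:step}
There is an absolute $\kappa\in(0,1/16)$ such that the following holds for large $\Delta$. If $(R,Q,z)$ is a state with $R^+\le\Delta/2$, then for all $\alpha<R$ close enough to $R$, the triple $(G(\alpha),Q',z')$ is a state and $G(\alpha)^2\ge R^2+1$.
\end{proposition}

\begin{proof}
The cell of $z$ is symmetric, contains the disc of radius $\Delta/5$ about $\mu$ and misses the disc of radius $\Delta/5$ about $0$. So $z'$ lies on the axis and $|z'-\mu|=e^{-\Omega(\Delta^2)}$. By Propositions~\ref{prop:g} and~\ref{prop:lead}, $(R^+)^2>R^2+\pi/2$, which implies $R^+\ge R+1/(2R)$. Since $G(\alpha)\uparrow R^+$, it remains to prove \eqref{eq:state} for $Q'$ with strict inequalities and with $R^+$ and $p^+=(R^+,0)$ in place of $R$ and $p$.

Let $r=\sqrt{R^2-\kappa}$, so that $\kappa/(2R)\le R-r\le\kappa/R$. By \eqref{eq:state}, $W$ contains the disc of radius $\kappa/R$ about $p$, so $(r,0)\in W_\pm$. Proposition~\ref{prop:lead} therefore applies to $W_\pm$ and to the cells of $Q$. This gives the first inequality.

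All points of $Q$ have abscissa at most $r$. Hence $(R+s,y)\in W$ whenever $0\le s\le b-R$ and $y^2\le2s(R-r)$. In particular $W$ contains the rectangle
\[
\Pi=\Bigl[R+\frac1{4R},\,b\Bigr]\times\Bigl[-\frac{\sqrt\kappa}{2R},\frac{\sqrt\kappa}{2R}\Bigr],
\]
whose interior contains the closed disc of radius $2\kappa/R$ about $p^+$. This gives the second inequality for the centroids of the cells of $Q$. For the centroid $v$ of $W_+$ there are two cases. Put $\tilde r=\sqrt{R^2-5\kappa}\ge R-1/R$.

If $(\tilde r,0)\in W$, Proposition~\ref{prop:lead} gives $|v|^2<(R^+)^2-5\kappa$. Then $|v-p^+|>2\kappa/R^+$.

Otherwise, by symmetry and convexity, all points of $W$ have abscissa greater than $R-1/R$. The vertical sections of $W$ grow with the abscissa up to $b$, because $Q$ lies to the left of $p$. The function $f_0$ varies by a factor of at most $e^2(1+e^2)$ on $[R-1/R,R+1/R]$. So, conditionally on $W_+$, the abscissa exceeds $R+1/(4R)$ with probability bounded below by an absolute constant. Given such an abscissa, the ordinate is a standard normal variable conditioned on an interval $[0,y]$ with $y\ge\sqrt\kappa/(2R)$. The ordinate of $v$ is therefore at least $C_4\sqrt\kappa/R$, with $C_4>0$ absolute. This exceeds $2\kappa/R$ if $\kappa$ is small enough. The centroid of $W_-$ is the mirror image of $v$.
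\end{proof}

Start from $(R_0,Q_0,z_0)=(1,\emptyset,\mu)$ and apply the proposition as long as $R_t^+\le\Delta/2$. When $R_t^+>\Delta/2$, choose a last apex with $G(\alpha)>\Delta/2$. For some $T\le\Delta^2/4$ we obtain states $(R_t,Q_t,z_t)$ and numbers $\alpha_t\in(R_t-\kappa/R_t,R_t)$, $0\le t<T$, with
\[
R_{t+1}=G_t(\alpha_t),\qquad R_T>\Delta/2 .
\]
Here $G_t$ is the function $G$ of state $t$, and $(\alpha_t,0)$ is an interior point of its cell $W$. From now on $\Delta$ and this sequence are fixed.

\subsection{The plane: construction of the arc}\label{sec:real}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
Let $\tau>0$ be small. At time $t\le T$ the arc will consist of the centers
\[
(R_t+\tau^2\xi_{t,i},\ \tau y_{t,i}),\qquad|i|\le n=T-t,
\]
where $\xi$ is even in $i$, $y$ is odd in $i$, and $\xi_{t,0}=0$. For $t<T$ we fix $y_{t,1}=h_t$, where $h_0=1$ and $h_{t+1}=h_t(R_{t+1}-\alpha_t)/(R_t-\alpha_t)$. This leaves the unknowns
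\[
u_t=(\xi_{t,1},\dots,\xi_{t,n},y_{t,2},\dots,y_{t,n})\in\R^{2n-1}.
\]
We take $u=(u_0,\dots,u_{T-1})$ in a small closed ball about the point $u^*$ given by $y_{t,i}=ih_t$ and $\xi_{t,i}=-y_{t,i}^2/(2(R_t-\alpha_t))$.

\emph{The equations.} Given $u$ and $\tau$, define the centers outside the arc recursively. At time $0$ there is only $\mu$. At time $t+1$ they are the $k$-means updates of the outside centers and of the two end centers of the arc at time $t$. As $\tau\to0$, the cells of the end centers converge to $W_\pm$, in the sense that their indicators converge almost everywhere. By induction and dominated convergence, the outside centers at time $t<T$ converge to $Q_t\cup\{z_t\}$, uniformly in $u$.

Let $(X_{t,i},\tau Y_{t,i})$ be the update of the inner center $i$, $|i|<n$. By symmetry, our sequence is a true $k$-means trajectory if for all $t<T$
\begin{align*}
X_{t,i}-R_{t+1}-\tau^2\xi_{t+1,i}&=0\qquad(0\le i<n),\\
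Y_{t,i}-y_{t+1,i}&=0\qquad(1\le i<n).
\end{align*}
These are $2n-1$ equations for each $t$. Write them as $F_\tau(u)=0$. The map $F_\tau$ is continuous.

\emph{The limit $\tau\to0$.} Drop the index $t$ and write points of the plane as $(x,\tau y)$. In the coordinates $(x,y)$, the bisector of the arc centers $i$ and $i+1$ converges to the line
\[
y=L_i(x)=\frac{y_i+y_{i+1}}2-\frac{\xi_{i+1}-\xi_i}{y_{i+1}-y_i}\,(x-R),
\]
and similarly for other pairs of arc centers. The constraints from the outside centers converge to the condition $(x,0)\in W$. At $u^*$ we have $L_i(x)=(i+\frac12)h(x-\alpha)/(R-\alpha)$. For $u$ near $u^*$, the lines $L_{i-1}$ and $L_i$ thus meet at an abscissa $a_i$ near $\alpha$, and together with $x=b$ they bound a triangle. The limit of the inner cell $i$ is contained in this triangle. The two sets coincide for $x>\max_ja_j$, where the lines $L_j$ are in increasing order. The density converges to $f_0(x)$. It follows that $F_\tau$ converges uniformly to a map $F_0$.

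The part of the triangle with $x\le\max_ja_j$ has area $O(|u-u^*|^2)$. Up to an error of this order, the limiting centroid is therefore that of the triangle, namely
\begin{equation}\label{eq:tri}
X_i=G(a_i),\qquad Y_i=\tfrac12\bigl(L_{i-1}(X_i)+L_i(X_i)\bigr).
\end{equation}
At $u^*$ this is $(R_{t+1},ih_{t+1})$. So $F_0(u^*)=0$, and $F_0$ is differentiable at $u^*$.

\emph{Invertibility.} The map from $u_t$ to $(X_0,\dots,X_{n-1},Y_1,\dots,Y_{n-1})$ defined by \eqref{eq:tri} has a smooth local left inverse. First, $a_i=G^{-1}(X_i)$. The line $L_0=-L_{-1}$ passes through $(a_0,0)$ and $(R,h/2)$. For $i\ge1$, the line $L_i$ passes through $(a_i,L_{i-1}(a_i))$ and $(X_i,2Y_i-L_{i-1}(X_i))$. The lines then determine the $y_i$ and $\xi_i$ one after another. Hence the derivative of this map is invertible. The equations of $F_0$ at time $t$ involve only $u_t$ and $u_{t+1}$, so $\Lambda=DF_0(u^*)$ is block triangular with invertible diagonal blocks.

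Choose a closed ball about $u^*$ so small that $u\mapsto u-\Lambda^{-1}F_0(u)$ maps it into the ball of half the radius. For small $\tau$, the map $u\mapsto u-\Lambda^{-1}F_\tau(u)$ sends the ball into itself. By Brouwer's theorem $F_\tau$ has a zero. The resulting trajectory starts with $\mu$ and $2T+1$ centers close to $(1,0)$. At time $T$ the middle one is at $(R_T,0)$ and has crossed.
\end{proof}

\section{Two initialization algorithms and their analysis}

\subsection{\initalg}

We use the algorithm of \citet{BML09}, with their threshold $p_0=1/(eL)$.
\begin{enumerate}
\item Draw $L$ seeds independently from $P$.
\item Compute the centroids of their Voronoi cells.
\item Discard the centroids of the cells of mass at most $p_0$.
\item Select one remaining centroid at random. Then repeatedly add the one farthest from those already selected, until $K'$ are selected or none is left.
\end{enumerate}

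\begin{theorem}[\initalg{} in any dimension]\label{thm:init}
There is an absolute constant $C$ with the following property. Let $0<\delta<1/4$, $L\ge w^{-1}\log(1/(\delta w))$, $\lambda=\log(4dL^2/\delta)$ and $a=1+\sqrt{2\log(2eL)}$. Assume
\[
\Delta\ge C\bigl((d\lambda)^{1/4}+\lambda^{1/2}\bigr).
\]
With probability at least $1-4\delta$, for every $K'$, all selected centers lie in the $K$ disjoint balls of radius $a$ about the means. Each ball contains at most one center if $K'<K$, exactly one if $K'=K$, and at least one if $K'>K$.

If moreover $K'\ge K$ and \eqref{eq:sep} holds with $m=K'-K+1$, then on the same event the $k$-means algorithm preserves this configuration at all times. For $K'=K$ we then have $\instab_t(K)\le8\delta+2\eps$.
\end{theorem}

The proof follows the plan of \citet{DS07} for EM, where separation of order $d^{1/4}$ also appears. We show that every cell is almost free of mass from foreign components, so impure cells need no separate treatment.

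\begin{proof}
\emph{Step 1.} Let $n_k$ be the number of seeds from component $k$. The probability of $n_k=0$ is at most $e^{-wL}\le\delta w$. For $s=e-1/L$ we have $s\log s-s+1\ge1-1/L$ by convexity. By Chernoff's bound, the probability of $n_k\ge sLw_k$ is at most $e^{-w(L-1)}\le\sqrt e\,\delta w$. So with probability at least $1-3\delta$,
\begin{equation}\label{eq:counts}
1\le n_k<(eL-1)w_k\qquad\text{for all }k .
\end{equation}
Write a seed from component $k$ as $S_j=\mu_k+Z_j$. Each of the inequalities
\[
\bigl||Z_j|^2-d\bigr|\le2\sqrt{d\lambda}+2\lambda,\qquad|\ip{Z_j}{\mu_k-\mu_l}|\le\sqrt{2\lambda}\,|\mu_k-\mu_l|\quad(l\ne k)
\]
fails with probability at most $2e^{-\lambda}$; for the first see \citet[Lemma~1]{LM00}. As $K\le L$, they all hold with probability at least $1-\delta$. We assume these inequalities and \eqref{eq:counts}.

\emph{Step 2.} Let $S_j$ come from component $k$ and have cell $V_j$. Let $S_i$ come from $l\ne k$, and put $D=|\mu_k-\mu_l|$. For large $C$, the event $\mu_l+Z\in V_j$ implies
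\[
2\ip Z{S_j-S_i}\ge|S_j-\mu_l|^2-|Z_i|^2\ge D^2-2\sqrt{2\lambda}D-4\sqrt{d\lambda}-4\lambda\ge D^2/2 .
\]
Also $|S_j-S_i|^2\le2D^2+8(2d+3\lambda)\le3D^2+16d$. Hence
\begin{equation}\label{eq:leak}
P_l(V_j)\le\exp\Bigl(-\min\Bigl\{\frac{D^2}{192},\frac{D^4}{1024\,d}\Bigr\}\Bigr)\le\frac1{(DL)^2}.
\end{equation}
The last step uses $D^2\ge C^2\lambda$, $D^4/d\ge C^4\lambda$ and $\lambda\ge\log(dL^2)$. We may assume $D\ge6$.

\emph{Step 3.} By \eqref{eq:leak}, the cells of the seeds from component $k$ have total mass at least $w_k(1-1/(eL))$. By \eqref{eq:counts}, one of them has mass greater than $p_0$. So every component keeps a centroid.

Let $V_j$ be any surviving cell of component $k$. The other components contribute at most $p_0/2$ to its mass, so $P_k(V_j)\ge p_0/2$. By \eqref{eq:entropy}, its centroid under $P_k$ is within $a-1$ of $\mu_k$. For $l\ne k$, the Cauchy--Schwarz inequality and \eqref{eq:leak} give
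\[
\Bigl|\int_{V_j}(x-\mu_k)\,dP_l\Bigr|\le D\,P_l(V_j)+\sqrt{P_l(V_j)}\le\frac2{DL}\le p_0 .
\]
Since $P(V_j)>p_0$, its centroid under $P$ is within $a$ of $\mu_k$.

\emph{Step 4.} For large $C$ we have $\Delta>4a$. Two centroids in the same ball are then closer to each other than any two in different balls. So the selection visits every ball before it visits one for the second time. The remaining claims follow from Theorem~\ref{thm:main} and Corollary~\ref{cor:stab}.
\end{proof}

\subsection{$k$-means++ and the choice of the number of clusters}

Instability requires an initialization whose configuration varies from run to run. We check this for $k$-means++ \citep{AV07}. It draws the first center from $P$ and each further one from the density proportional to $D(x)^2f(x)$, where $D(x)$ is the distance from $x$ to the centers already drawn.

\begin{corollary}[Stability identifies $K$]\label{cor:pp}
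Fix $d$, $w$ and $K_{\max}$. There is $\theta>0$ such that for every $\delta>0$, all sufficiently large $\Delta$ and all mixtures with $K\le K_{\max}$, the $k$-means algorithm initialized by $k$-means++ satisfies
\[
\sup_t\instab_t(K)\le\delta,\qquad\liminf_{t\to\infty}\instab_t(K')\ge\theta\quad(K<K'\le K_{\max}).
\]
Thus $K$ is the largest stable value of $K'\le K_{\max}$.
\end{corollary}

\begin{proof}
A draw after the first picks component $k$ with probability proportional to $w_k\Gamma_k$, where $\Gamma_k=\int D^2\,dP_k$. It then picks an offset $z$ from $\mu_k$ whose density with respect to $N(0,I_d)$ is $D(\mu_k+z)^2/\Gamma_k$. Projecting on one coordinate shows $P_k(D\le1/(2K'))\le1/2$, so $\Gamma_k\ge1/(8K'^2)$. Since $D$ is $1$-Lipschitz, $D(\mu_k+z)^2\le2\Gamma_k+2(|z|^2+d)$. The density of the offset is therefore at most $2+16K'^2(|z|^2+d)$. Hence the offsets are tight, uniformly in the means, the chosen component and the earlier draws.

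Suppose that all offsets so far have norm at most a fixed $a$. A component that has a center satisfies $\Gamma_k\le a^2+d$, and one that has none satisfies $\Gamma_k\ge(\Delta-a-\sqrt d)^2$. While a component without a center exists, the next draw picks one with probability $1-o(1)$ as $\Delta\to\infty$. For $K'=K$, take first $a$ and then $\Delta$ large, and apply the first part of Corollary~\ref{cor:stab}.

For $K'>K$, choose $a$ so that every offset has norm at most $a$ with conditional probability at least $1/2$. With probability at least $2^{-K}-o(1)$, the first $K$ draws come from distinct components and have such offsets. After that, each draw comes from any prescribed component, with such an offset, with conditional probability at least $w/(16K'^2(a^2+d))$. Prescribing component $2$ every time gives $m_1=1$, and prescribing component $1$ gives $m_1\ge2$. So $p_1$ and $q_1$ are bounded below independently of $\Delta$, and the second part of Corollary~\ref{cor:stab} applies with $m=K'$.
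\end{proof}

\section{Conclusions and outlook}

The configuration idea of \citet{BML09} is correct for spherical Gaussian mixtures in every dimension. For a bounded number of surplus centers it needs only separation of order $a+\sqrt{\log(1/w)}$. For many surplus centers the line is not representative, since the required separation grows like $\sqrt{\log m}$ there and like $\sqrt m$ in the plane.

The use of stable regions is due to the same authors. What allows any number of centers is to describe the regions through order statistics, and to bound the influence of other components relative to the mass of each cell. Proposition~\ref{prop:rank} also shows that for a single spherical Gaussian the iterates are bounded from every start. The convergence theory of \citet{PY14} for unbounded supports covers far more distributions, but assumes that the initial cost is below the optimal cost with one center fewer. The construction in the plane uses an effect known from principal curves \citep{HS89}: the curvature of a curve shifts the mean of the points that project onto it.

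Several questions remain. When $d$ and $m$ both grow, the bounds of Theorem~\ref{thm:sharp} differ by a factor of up to $\sqrt{\min\{d,m\}}$. Our constants are not optimized, so Theorem~\ref{thm:main} does not recover the numerical examples $\Delta=7$ and $\Delta=14.5$ of \citet{BML09}. The planar example uses a very special start and exhibits a crossing at one time; we do not follow the run further, and random starts may need much less separation. Finally, like the original analysis, ours concerns the population algorithm and makes no claim about stability for $K'<K$.

\end{document}
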